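# On the price of nondegeneracy in the conical algorithm for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishihama and Kuno proved a uniform bound on the dual hyperplanes generated by the conical algorithm, as a substitute for Tuy's bound on the norm $\|\mathbf{eQ}^{-1}\|$. We show that a uniform bound on Tuy's norm can cost exponentially many iterations, however the subdivision points are chosen. For every $n$ divisible by three and every $M\ge1$, we construct an instance in $n$ variables with the following property. Given an optimal incumbent, ω-subdivision stops within $2n$ iterations, whereas every radial subdivision strategy keeping $\|\mathbf{eQ}^{-1}\|\le M$ on all cones needs at least $2^{n/3}-1$ iterations if the tolerance is zero or sufficiently small. Within the class of generalized ω-subdivision, the gap at zero tolerance is unbounded already in three variables.

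**Keywords:** Global optimization, concave minimization, conical algorithm, ω-subdivision, nondegeneracy, lower bound.

## 1 Introduction

Given a concave function $f:\mathbb R^n\to\mathbb R$, a matrix $\mathbf A\in\mathbb R^{m\times n}$ and a vector $\mathbf b\in\mathbb R^m$, we are concerned with the problem

$$\left|\begin{array}{ll}\text{minimize}&f(\mathbf x)\\ \text{subject to}&\mathbf{Ax}\le\mathbf b,\quad \mathbf x\ge\mathbf 0.\end{array}\right.\tag{1}$$

The *conical algorithm*, which goes back to Tuy [9], splits the orthant into simplicial cones. It tests each cone with a hyperplane $\mathbf{eQ}^{-1}\mathbf x=1$ through $n$ points of a level surface of $f$. Tuy [10] proved convergence under ω-subdivision provided the process is *nondegenerate*, meaning that $\|\mathbf{eQ}^{-1}\|$ is bounded along a subsequence of every infinite nested sequence of cones. Jaumard and Meyer [3, 4] and Locatelli [7] later removed this hypothesis, the former by working with hyperplanes that support the whole polytope. Ishihama and Kuno [2] (see also [6]) named the boundedness of the normals of such hyperplanes *pseudo-nondegeneracy*. They established it, with one constant for all cones, for a class of strategies called generalized ω-subdivision.

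One may ask whether their theorem could be improved to a similar bound on $\|\mathbf{eQ}^{-1}\|$ itself, perhaps after a better choice of subdivision points. Thin simplices are well known to produce steep interpolants [1], and particular refinement rules can produce degenerating simplices [5]. An example against one rule, however, leaves open that another rule is nondegenerate and equally fast. We know of no earlier lower bound on the cost of Tuy's condition that applies to all rules.

In this paper, we prove such a bound. For $n=3k$ and $M\ge1$, we construct an instance with $7k+1$ constraints and coefficients of $O(n+\log M)$ bits, whose pseudo-nondegeneracy constant is at most $2\sqrt n$. With an optimal incumbent and zero tolerance, ω-subdivision needs exactly $2n$ iterations. Every radial strategy with $\|\mathbf{eQ}^{-1}\|\le M$ on all cones needs at least $2^{n/3}-1$. For $M\ge\sqrt n$, this is tight on the instance up to a factor of nine. Moreover, any run of polynomial length violates the bound on $n/6-O(\log n)$ cones of a single branch. Finally, we show that within generalized ω-subdivision the cost is unbounded even for $n=3$.

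These results concern a bound on all cones of a finite run, which is the counterpart of the uniform bound in [2]. They do not address whether an infinite sequence generated by ω-subdivision has a subsequence with bounded norms.

## 2 Conical Algorithm

Following [2], we write

$$D=\{\mathbf x\mid\mathbf{Ax}\le\mathbf b\},\qquad \Lambda_1=\mathbb R^n_+,\qquad C_\gamma=\{\mathbf x\mid f(\mathbf x)\ge\gamma\}.$$

We assume that $D\cap\Lambda_1$ and $C_\gamma$ are bounded, and that $\mathbf 0$ is interior to both $D$ and $C_\gamma$. We count only the work of certifying optimality. Thus $\gamma=f^*-\varepsilon$ is fixed, where $f^*$ is the optimal value and $\varepsilon\ge0$ is the tolerance. *Unless stated otherwise, $\varepsilon=0$.*

### Deletion test

A *cone* $\Lambda=\operatorname{con}[\mathbf q_1,\dots,\mathbf q_n]$ is the set of nonnegative combinations of $n$ linearly independent generators. Scale the generators to lie on $\partial C_\gamma$, and let $\mathbf Q$ be the matrix of these *γ-extensions*. With $\mathbf e$ the all-ones row vector, put

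$$\zeta(\Lambda)=\max\{\mathbf{eQ}^{-1}\mathbf x\mid \mathbf x\in D\cap\Lambda\},\qquad \nu(\Lambda)=\|\mathbf{eQ}^{-1}\|,$$

where the norm is Euclidean. Let $\omega(\Lambda)$ be a maximizer. The cone may be deleted when $\zeta(\Lambda)\le1$. By duality,

$$\zeta(\Lambda)=\min\{\boldsymbol\mu\mathbf b\mid\boldsymbol\mu\mathbf{AQ}\ge\mathbf e,\ \boldsymbol\mu\ge\mathbf 0\}.\tag{2}$$

Pseudo-nondegeneracy is a bound on $\|\boldsymbol\mu\mathbf A\|$ for optimal solutions $\boldsymbol\mu$ of (2).

### Subdivision trees

Let $\mathbf p=\sum_j\lambda_j\mathbf q_j\in\Lambda$ have at least two positive coefficients. *Subdividing $\Lambda$ via $\mathbf p$* creates one child for each $j$ with $\lambda_j>0$, in which $\mathbf p$ replaces $\mathbf q_j$. The choice $\mathbf p=\omega(\Lambda)$ is *ω-subdivision*. *Generalized ω-subdivision* allows any such $\mathbf p$ in the smallest face of $\Lambda$ containing $\omega(\Lambda)$.

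**Definition 1.** A *tree* is obtained from $\Lambda_1$ by finitely many subdivisions via arbitrary points. Its *size* is the number of subdivisions, that is, of iterations. It is *complete* if $\zeta\le1$ on every leaf, and *$M$-nondegenerate* if $\nu\le M$ on every cone. □

### A family of instances

Let $n=3k$, fix an integer $K\ge100$, and set

$$\delta=\frac1{10K},\qquad \eta=\frac\delta4 .$$

We use rescaled coordinates $\boldsymbol\xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^k)$, with *blocks* $\boldsymbol\xi^i\in\mathbb R^3$. The point $\mathbf x$ is obtained from $\boldsymbol\xi$ by multiplying the third coordinate of each block by $\delta$. Cones will be described in the coordinates $\boldsymbol\xi$, but $\nu$ always refers to $\mathbf x$. Put $w(\boldsymbol\xi)=\mathbf{ex}$, and let $\mathbf d_i$ be the $3i$-th unit vector in the coordinates $\boldsymbol\xi$.

Call a function *admissible* if it is the minimum of finitely many linear forms in $\boldsymbol\xi$ whose coefficients lie in $[0,2]$ on the third coordinate of each block and in $[0,3K+2]$ elsewhere. Let $\Phi$ and $\Psi$ be admissible, with $\Psi\le\Phi$ on the orthant and $\Phi=0$ at the unit vectors. Define

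$$\varphi(\mathbf x)=w(\boldsymbol\xi)-\eta\Phi(\boldsymbol\xi),\qquad g(\mathbf x)=w(\boldsymbol\xi)-\eta\Psi(\boldsymbol\xi).$$

Both are maxima of linear forms in $\mathbf x$ with coefficients in $[1/2,1]$. The instance associated with $(\Phi,\Psi)$ is

$$f(\mathbf x)=-\varphi(|x_1|,\dots,|x_n|),\qquad D=\{\mathbf x\mid g(\mathbf x)\le1\}.\tag{3}$$

Thus $-f$ is a norm within a factor of two of the $\ell_1$-norm. The entries of $\mathbf A$ lie in $[1/2,1]$, and those of $\mathbf b$ equal one. On the orthant $\varphi\le g$, with equality at the unit vectors. Hence $f^*=-1$, and our standing assumptions hold. (Replacing $f$ by $\min\{0,1+f\}$ leaves $C_{f^*-\varepsilon}$ unchanged and makes the initial incumbent $\mathbf 0$ of [2] optimal.)

For a cone $\Lambda\subset\Lambda_1$, let $L_\Lambda$ be the linear function agreeing with $\Phi$ on its generators. For $\theta\ge-\eta$, put

$$R_{\Lambda,\theta}=\frac{\Psi-L_\Lambda}{w+\theta\Psi}\qquad\text{on }\Lambda\setminus\{\mathbf 0\}.$$

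The denominator is positive.

**Lemma 1.** *For the instance (3) and any cone $\Lambda\subset\Lambda_1$, the following hold.*

1. *The $3i$-th entry of $\mathbf{eQ}^{-1}$ is $1-L_\Lambda(\mathbf d_i)/4$.*
2. *The point $\omega(\Lambda)$ maximizes $R_{\Lambda,-\eta}$. Also, $\zeta(\Lambda)\le1$ if and only if $\Psi\le L_\Lambda$ on $\Lambda$.*
3. *Every optimal solution of (2) satisfies $\|\boldsymbol\mu\mathbf A\|\le2\sqrt n$.*

*A tolerance $\varepsilon>0$ divides $\mathbf{eQ}^{-1}$ and $\zeta(\Lambda)$ by $1+\varepsilon$, and leaves the maximizers unchanged.*

*Proof.* The γ-extension along $\mathbf x\ge\mathbf 0$ is $(1+\varepsilon)\mathbf x/\varphi(\mathbf x)$, which gives the last assertion. For $\varepsilon=0$, the function $\mathbf{eQ}^{-1}\mathbf x$ agrees with $\varphi$ on the generators and hence equals $w-\eta L_\Lambda$. This proves 1. Assertion 2 follows from

$$\zeta(\Lambda)=\max_{\Lambda\setminus\{\mathbf 0\}}\frac{w-\eta L_\Lambda}{w-\eta\Psi}=1+\eta\max R_{\Lambda,-\eta}.$$

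Since $L_\Lambda\ge0$ and $\eta\Psi\le w/2$ on $\Lambda$, we have $\sum_j\mu_j=\zeta(\Lambda)\le2$. The rows of $\mathbf A$ have norm at most $\sqrt n$, which proves 3. □

## 3 An instance that is easy for ω-subdivision

We first construct a function of one block, and then link $k$ copies of it.

### One block

Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be the unit vectors of $\mathbb R^3$, and let

$$\mathbf t_1=(2,1,1),\quad \mathbf t_2=(1,2,2),\quad \mathbf t_3=(1,1,0),$$
$$\mathbf r=(2,1,0),\quad \mathbf s=(1,2,0),\quad \mathbf z=(2,2,1)=\tfrac13\mathbf t_1+\tfrac13\mathbf t_2+\mathbf t_3 .$$

The six subdivisions in Table 1 partition $\mathbb R^3_+$ into eight cones $T_0,\dots,T_7$. We omit "con" when listing generators.

| Step | Cone | Via | Children that are leaves |
|---|---|---|---|
| 1 | $[\mathbf u_1,\mathbf u_2,\mathbf u_3]$ | $\mathbf t_2$ | $T_6=[\mathbf t_2,\mathbf u_2,\mathbf u_3]$ |
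| 2 | $[\mathbf u_1,\mathbf t_2,\mathbf u_3]$ | $\mathbf t_1$ | $T_3=[\mathbf t_1,\mathbf t_2,\mathbf u_3]$, $T_4=[\mathbf u_1,\mathbf t_1,\mathbf u_3]$ |
| 3 | $[\mathbf u_1,\mathbf u_2,\mathbf t_2]$ | $\mathbf t_3$ | none |
| 4 | $[\mathbf t_3,\mathbf u_2,\mathbf t_2]$ | $\mathbf s$ | $T_7=[\mathbf s,\mathbf u_2,\mathbf t_2]$, $T_1=[\mathbf t_3,\mathbf s,\mathbf t_2]$ |
| 5 | $[\mathbf u_1,\mathbf t_3,\mathbf t_2]$ | $\mathbf t_1$ | $T_0=[\mathbf t_1,\mathbf t_3,\mathbf t_2]$ |
| 6 | $[\mathbf u_1,\mathbf t_3,\mathbf t_1]$ | $\mathbf r$ | $T_2=[\mathbf r,\mathbf t_3,\mathbf t_1]$, $T_5=[\mathbf u_1,\mathbf r,\mathbf t_1]$ |

Table 1: Subdivision of one block.

Table 2 defines linear forms $h_0,\dots,h_7$ by their values at the unit vectors, and lists their values at the other points.

| | $\mathbf u_1$ | $\mathbf u_2$ | $\mathbf u_3$ | $\mathbf t_1$ | $\mathbf t_2$ | $\mathbf t_3$ | $\mathbf r$ | $\mathbf s$ | $\mathbf z$ |
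|---|---|---|---|---|---|---|---|---|---|
| $h_0$ | K | K | 1 | **3K+1** | **3K+2** | **2K** | 3K | 3K | **4K+1** |
| $h_1$ | K+2 | K−2 | 2 | 3K+4 | **3K+2** | **2K** | 3K+2 | **3K−2** | 4K+2 |
| $h_2$ | K−1 | K+1 | 2 | **3K+1** | 3K+5 | **2K** | **3K−1** | 3K+1 | 4K+2 |
| $h_3$ | K | K+1 | **0** | **3K+1** | **3K+2** | 2K+1 | 3K+1 | 3K+2 | 4K+2 |
| $h_4$ | **0** | 3K+1 | **0** | **3K+1** | 6K+2 | 3K+1 | 3K+1 | 6K+2 | 6K+2 |
| $h_5$ | **0** | 3K−1 | 2 | **3K+1** | 6K+2 | 3K−1 | **3K−1** | 6K−2 | 6K |
| $h_6$ | 3K+2 | **0** | **0** | 6K+4 | **3K+2** | 3K+2 | 6K+4 | 3K+2 | 6K+4 |
| $h_7$ | 3K−2 | **0** | 2 | 6K−2 | **3K+2** | 3K−2 | 6K−4 | **3K−2** | 6K−2 |

Table 2: The eight forms, with column minima in bold.

Define

$$\psi=\min_{0\le l\le7}h_l,\qquad \bar\psi=\min_{1\le l\le7}h_l,\qquad \tau=\min_{1\le l\le 3}(h_l-h_0).$$

A form that is minimal at all generators of a cone is minimal throughout the cone. Table 2 therefore gives the following facts.

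- On $T_l$ we have $\psi=h_l$, and also $\bar\psi=h_l$ if $l\ge1$.
- On the cone obtained from $T_0$ by replacing $\mathbf t_l$ with $\mathbf z$, we have $\bar\psi=h_l$. Hence $\bar\psi=h_0+\tau$ on $T_0$.
- We have $T_0=\{\tau\ge0\}$, and $(h_l-h_0)(\mathbf z)=1$ for $l=1,2,3$.

For a cone $\Gamma\subset\mathbb R^3_+$, let $L_\Gamma$ be the linear function agreeing with $\psi$ on its generators.

**Lemma 2.** *Let $\Gamma$ be one of the six cones subdivided in Table 1, and let $\theta\ge-\eta$. Then $(\bar\psi-L_\Gamma)/(w+\theta\bar\psi)$ has a positive maximum on $\Gamma\setminus\{\mathbf 0\}$, attained only on the ray of the listed subdivision point.*

*Proof.* The cone $\Gamma$ is a union of some of $T_1,\dots,T_7$ and the three parts of $T_0$. On each of these pieces, the ratio is a weighted average of its values at the generators. It vanishes at the generators of $\Gamma$, so it suffices to compare the remaining generators of the pieces. At such a point, write the ratio as

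$$\frac{1-L_\Gamma/\bar\psi}{w/\bar\psi+\theta}.\tag{4}$$

At $\mathbf t_1,\mathbf t_2,\mathbf t_3,\mathbf r,\mathbf s,\mathbf z$, the quotient $\bar\psi/w$ lies in $[K-1,K+1]$. Since $K\ge100$ and $\theta\ge-1/(40K)$, the denominators in (4) differ by a factor less than $1.1$.

In Step 1, all numerators equal one, and $\bar\psi/w$ exceeds $K+1/2$ at $\mathbf t_2$ only.

In Steps 2, 4 and 6, the listed point is the only candidate. There $\bar\psi-L_\Gamma$ equals $3K/2$, $K-2$ and $K-1$, respectively.

In Step 3, $L_\Gamma=(3K/2+1)\xi_3$. The numerator is one at $\mathbf t_3,\mathbf r,\mathbf s$, and below $5/8$ at $\mathbf t_1,\mathbf z$. Moreover, $\bar\psi/w$ equals $K$ at $\mathbf t_3$ and is smaller at $\mathbf r,\mathbf s$.

In Step 5, $L_\Gamma=2K\xi_2+(1-K/2)\xi_3$. The numerator exceeds $0.49$ at $\mathbf t_1$, and is below $1/3$ at the other candidates $\mathbf r,\mathbf z$. □

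### Linking the blocks

Write $\boldsymbol\xi=(\boldsymbol\xi^1,\boldsymbol\xi')$. Starting from $\Phi_0=\Psi_0=0$, define

$$\Phi_k(\boldsymbol\xi)=\sum_{i=1}^k\psi(\boldsymbol\xi^i),\qquad \Psi_k(\boldsymbol\xi)=\min\{\bar\psi(\boldsymbol\xi^1),\ h_0(\boldsymbol\xi^1)+\Psi_{k-1}(\boldsymbol\xi')\}.$$

These functions are admissible, and $\Phi_k$ vanishes at the unit vectors. By induction, $0\le\Psi_k\le\Phi_k$ on the orthant, and $\Psi_k$ is a minimum of $7k+1$ forms. Let $I(k,K)$ denote the resulting instance (3). Note that

$$\Psi_k(\boldsymbol\xi)=h_0(\boldsymbol\xi^1)+\min\{\tau(\boldsymbol\xi^1),\Psi_{k-1}(\boldsymbol\xi')\}\qquad\text{if }\boldsymbol\xi^1\in T_0.\tag{5}$$

**Theorem 3.** *On $I(k,K)$, the algorithm with ω-subdivision stops after exactly $2n$ iterations if $\varepsilon=0$, and after at most $2n$ iterations if $\varepsilon>0$.*

*Proof.* By induction on $k$, we construct a tree of size $6k$ such that

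- (a) $\Psi_k=\Phi_k$ at every generator;
- (b) $\Psi_k\le L_\Lambda$ on every leaf $\Lambda$;
- (c) for every subdivided cone $\Lambda$ and every $\theta\ge-\eta$, the maximum of $R_{\Lambda,\theta}$ is positive and is attained only on the ray of the subdivision point.

The theorem then follows from Lemma 1. For $k=0$, take a single leaf. In the induction step we use the fact that $(\beta-L)/(W+\theta\beta)$ is strictly increasing in $\beta$ on any interval containing $L$ on which the denominator is positive.

*The first block.* Perform the six steps of Table 1 in the first block. They produce cones $\Lambda=\Gamma\times\mathbb R_+^{n-3}$ with $L_\Lambda=L_\Gamma(\boldsymbol\xi^1)$, and (a) holds. If $\Gamma=T_l$ with $l\ge1$, then (b) holds because $\Psi_k\le h_l(\boldsymbol\xi^1)$. If $\Gamma$ is subdivided, then wherever $R_{\Lambda,\theta}>0$ we have

$$R_{\Lambda,\theta}(\boldsymbol\xi)\le\frac{\bar\psi(\boldsymbol\xi^1)-L_\Gamma(\boldsymbol\xi^1)}{w(\boldsymbol\xi^1)+\theta\bar\psi(\boldsymbol\xi^1)} .$$

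The inequality is strict if $\boldsymbol\xi'\ne\mathbf 0$, and is an equality at the subdivision point. Thus Lemma 2 gives (c).

*The remaining blocks.* It remains to subdivide $T_0\times\mathbb R^{n-3}_+$. For each generator $\mathbf p$ in the tree for $k-1$, let

$$\hat{\mathbf p}=(\Psi_{k-1}(\mathbf p)\,\mathbf z,\ \mathbf p).$$

Both $\Phi_k$ and $\Psi_k$ equal $(4K+2)\Psi_{k-1}(\mathbf p)$ at $\hat{\mathbf p}$, so (a) holds. The *lift* $\Lambda$ of a cone $\Lambda'$ with generators $\mathbf p_j$ is spanned by the $\hat{\mathbf p}_j$ and the three vectors $(\mathbf t_l,\mathbf 0)$. The root lifts to $T_0\times\mathbb R_+^{n-3}$. We have

$$L_\Lambda(\boldsymbol\xi)=h_0(\boldsymbol\xi^1)+L_{\Lambda'}(\boldsymbol\xi'),$$

so by (5) the lift of a leaf satisfies (b).

Suppose that $\Lambda'$ is subdivided via $\mathbf p=\sum_j\lambda_j\mathbf p_j$. Then

$$\hat{\mathbf p}=\sum_j\lambda_j\hat{\mathbf p}_j+\bigl(\Psi_{k-1}(\mathbf p)-L_{\Lambda'}(\mathbf p)\bigr)(\mathbf z,\mathbf 0),$$

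and the last coefficient is positive by (c). Subdividing $\Lambda$ via $\hat{\mathbf p}$ therefore yields the lifts of the children of $\Lambda'$, and three further children. In the child where $(\mathbf t_l,\mathbf 0)$ is replaced, $h_l(\boldsymbol\xi^1)$ agrees with $\Phi_k$ on all generators. These three children thus satisfy (b), and we make them leaves.

To check (c) for $\Lambda$, take $\boldsymbol\xi\in\Lambda$ with $R_{\Lambda,\theta}(\boldsymbol\xi)>0$, and put

$$\beta=\min\{\tau(\boldsymbol\xi^1),\Psi_{k-1}(\boldsymbol\xi')\},\qquad \mathbf y=\boldsymbol\xi^1-\beta\mathbf z\in T_0,\qquad \theta'=w(\mathbf z)+\theta\bar\psi(\mathbf z)>0 .$$

By (5),

$$R_{\Lambda,\theta}(\boldsymbol\xi)=\frac{\beta-L_{\Lambda'}(\boldsymbol\xi')}{(w+\theta h_0)(\mathbf y)+w(\boldsymbol\xi')+\theta'\beta}\le R_{\Lambda',\theta'}(\boldsymbol\xi').$$

Equality holds exactly when $\mathbf y=\mathbf 0$ and $\beta=\Psi_{k-1}(\boldsymbol\xi')$. By (c) for $\Lambda'$ and $\theta'$, the maximum is positive and is attained only on the ray of $\hat{\mathbf p}$. The tree has size $6+6(k-1)$, as required. □

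## 4 Price of nondegeneracy

We now consider arbitrary trees for $I(k,K)$. We show that in each block a strategy must either cut through $T_0$, which duplicates the remaining work, or change one entry of $\mathbf{eQ}^{-1}$ by a large total amount.

The shape of $T_0$ is suggested by the prime nonnegative matrices of Richman and Schneider [8]. In the basis $\mathbf r,\mathbf s,\mathbf u_3$, its generators form a matrix with one zero in each row and column. The property we need has a direct proof.

**Lemma 4.** *Let $\mathbb R^3_+\supset\dots\supset T_0$ be a finite sequence of cones, each a child of its predecessor. Then some member $\Gamma$ satisfies $L_\Gamma(\mathbf u_3)\le1-K/3$.*

*Proof.* Let $\Gamma$ be the first member with an edge along $\mathbf t_3$. In its predecessor, $\mathbf t_3$ is a positive combination of exactly two generators, both in the plane $\xi_3=0$, and one of them is replaced. Hence $\Gamma=[\mathbf p,\mathbf t_3,\mathbf q]$ with $p_3=0$ and, after scaling, $q_3=1$. Since $T_0\subset\Gamma$, the vectors

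$$\mathbf t_1-\mathbf q=(2-q_1,\,1-q_2,\,0),\qquad \tfrac12\mathbf t_2-\mathbf q=(\tfrac12-q_1,\,1-q_2,\,0)$$

are nonnegative combinations of $\mathbf p$ and $\mathbf t_3$.

The second vector gives $q_1\le1/2$. The first then has $\xi_1>\xi_2$, so we may take $\mathbf p=(1,\pi,0)$ with $0\le\pi<1$. Consequently the second has $\xi_1\ge\xi_2$, and we obtain

$$q_2-q_1\ge\frac12,\qquad \pi\le\frac{1-q_2}{2-q_1}\le\frac{1/2-q_1}{2-q_1}\le\frac14 .$$

As $L_\Gamma(\mathbf t_3)=2K$, we can write $L_\Gamma=K(\xi_1+\xi_2)+\alpha(\xi_2-\xi_1)+\beta\xi_3$. From $L_\Gamma(\mathbf p)\le h_5(\mathbf p)\le3K\pi$, we get

$$\alpha\ge K\,\frac{1-2\pi}{1-\pi}\ge\frac{2K}3 .$$

Finally, $L_\Gamma(\mathbf q)\le h_0(\mathbf q)$ gives $\beta\le1-\alpha(q_2-q_1)\le1-K/3$. □

Subdivision points may involve several blocks at once. To handle this, we single out certain cones of a tree, called *live*. A live cone has a block upper triangular generator matrix $\mathbf P=[\mathbf p_1,\dots,\mathbf p_n]$ in the coordinates $\boldsymbol\xi$. Its diagonal blocks $\mathbf P_i$ span cones $\Gamma_i\subset\mathbb R^3_+$, each of which meets the interior of $T_0$.

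The root is live, with $\mathbf P$ the identity. Suppose that a live cone is subdivided via $\mathbf p=\mathbf P\boldsymbol\lambda$. The *type* of this step is the largest $i$ with $\boldsymbol\lambda^i\ne\mathbf 0$. Consider the children in which a column of the $i$-th block is replaced. Their matrices are again block upper triangular, and only the $i$-th diagonal block changes. Their cones $\Gamma_i'$ are the children of $\Gamma_i$ under subdivision via $\mathbf P_i\boldsymbol\lambda^i$, or $\Gamma_i$ itself if $\boldsymbol\lambda^i$ has only one positive entry. We declare such a child live if $\Gamma'_i$ meets the interior of $T_0$.

Since the cones $\Gamma_i'$ cover $\Gamma_i$, there is at least one live child. We call the step a *fork* if there are at least two.

**Lemma 5.** *If $\Lambda'$ is a live child of $\Lambda$ in a step of type $i$, then*

$$|L_{\Gamma_i'}(\mathbf u_3)-L_{\Gamma_i}(\mathbf u_3)|\le4\bigl(\nu(\Lambda)+\nu(\Lambda')\bigr).$$

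*Proof.* Let $\mathbf p_j$ be the replaced column. For $a=1,\dots,k$, put

$$\Delta_a=\psi(\mathbf p^a)-\sum_l\lambda_l\psi(\mathbf p_l^a).$$

These numbers are nonnegative because $\psi$ is concave and positively homogeneous. Evaluation at the generators of $\Lambda'$ shows that

$$L_{\Lambda'}(\boldsymbol\xi)-L_\Lambda(\boldsymbol\xi)=(\Delta_1+\dots+\Delta_k)\,\frac{(\mathbf P^{-1}\boldsymbol\xi)_j}{\lambda_j}.$$

Only columns of the $i$-th block contribute to $\Delta_i$, since earlier columns have $\mathbf p_l^i=\mathbf 0$ and later ones have $\lambda_l=0$. Hence, indexing the columns of $\mathbf P_i$ as in $\mathbf P$, we similarly have

$$L_{\Gamma_i'}(\mathbf u_3)-L_{\Gamma_i}(\mathbf u_3)=\Delta_i\,\frac{(\mathbf P_i^{-1}\mathbf u_3)_j}{\lambda_j}.$$

By triangularity, $(\mathbf P^{-1}\mathbf d_i)_j=(\mathbf P_i^{-1}\mathbf u_3)_j$. The quantity to be bounded is therefore at most $|L_{\Lambda'}(\mathbf d_i)-L_\Lambda(\mathbf d_i)|$, and Lemma 1 completes the proof. □

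**Lemma 6.** *If a live cone $\Lambda$ has $\zeta(\Lambda)\le1$, then $\Gamma_i\subset T_0$ for all $i$.*

*Proof.* For each $i$, choose a strictly positive combination $\mathbf y_i$ of the three columns in the $i$-th block of $\mathbf P$ such that $\mathbf y_i^i$ is interior to $T_0$. For small $\alpha>0$, let $\boldsymbol\xi=\sum_i\alpha^i\mathbf y_i$. Triangularity gives $\boldsymbol\xi^i=\alpha^i(\mathbf y_i^i+O(\alpha))$. Thus $\tau(\boldsymbol\xi^i)$ is positive and of order $\alpha^i$, while the later blocks are $O(\alpha^{i+1})$. Repeated use of (5) yields

$$\Psi_k(\boldsymbol\xi)=H(\boldsymbol\xi),\qquad\text{where } H(\boldsymbol\xi)=\sum_i h_0(\boldsymbol\xi^i).$$

At every generator we have $L_\Lambda=\Phi_k\le H$, whereas Lemma 1 gives $L_\Lambda(\boldsymbol\xi)\ge H(\boldsymbol\xi)$. All generators occur in $\boldsymbol\xi$ with positive coefficients, so $\Phi_k=H$ at each of them. Hence $\psi=h_0$ at every block of every generator. These blocks therefore satisfy $\tau\ge0$ and lie in $T_0$. □

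**Theorem 7.** *Let $M\ge1$ and $K\ge50\cdot2^kM$. Every complete tree of size $N$ for $I(k,K)$ with $\varepsilon=0$ has a branch containing at least*

$$\frac{k-\log_2(N+1)}2$$

*cones with $\|\mathbf{eQ}^{-1}\|>M$.*

*Proof.* We may assume $N<2^k-1$, so that $8MN<K/3-1$. Descend from the root to a leaf, always choosing a live child whose subtree has the least size. At a fork, the size of the current subtree plus one is at least halved. The branch therefore has at most $\log_2(N+1)$ forks.

Let $i$ be an index such that the branch has no fork of type $i$. There are at least $k-\log_2(N+1)$ such indices. Along the branch, $\Gamma_i$ always contains $T_0$, because in each step of type $i$ only one of the cones covering $\Gamma_i$ meets the interior of $T_0$. At the leaf, $\Gamma_i=T_0$ by Lemma 6.

The number $L_{\Gamma_i}(\mathbf u_3)$ starts at zero and changes only in steps of type $i$. By Lemma 4, it is at most $1-K/3$ at some cone of the branch. If both parent and child had $\nu\le M$ in all these steps, Lemma 5 would bound the total change by $8MN<K/3-1$, a contradiction. So some step of type $i$ has $\nu>M$ at its parent or its child. Each cone takes part in at most two steps of the branch, and the assertion follows. □

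**Corollary 8.** *Let $M\ge1$ and $K\ge50\cdot2^kM$. There is an $\varepsilon_0>0$, depending on $k$, $K$ and $M$, such that for $0\le\varepsilon\le\varepsilon_0$ every complete $M$-nondegenerate tree for $I(k,K)$ has size at least $2^{n/3}-1$.*

*Proof.* For $\varepsilon=0$, apply Theorem 7. Suppose that smaller trees exist for a sequence of tolerances tending to zero. Normalize all generators and subdivision points by $\mathbf{ex}=1$, so that each coefficient vector $\boldsymbol\lambda$ lies in the standard simplex. Label each child by the index of the replaced generator. After passing to a subsequence, the labelled trees coincide and all coefficient vectors converge.

Starting from the root, retain only children whose $\lambda_j$ has a positive limit. Replacing a generator multiplies the determinant by $\lambda_j$, so the retained generator matrices have nonsingular limits. If only one child is retained, its limit equals that of its parent, and we identify the two. The limits then form a tree of size less than $2^k-1$.

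For $\varepsilon=0$, this tree is $M$-nondegenerate by continuity. An interior point $\mathbf x$ of one of its leaves eventually belongs to the approximating leaves, where $\mathbf{eQ}^{-1}\mathbf x\le g(\mathbf x)$. This inequality passes to the limit, so the tree is complete. This contradicts the case $\varepsilon=0$. □

For these instances, the bound is tight up to a constant factor when $M\ge\sqrt n$.

**Proposition 9.** *The instance $I(k,K)$ has a complete $\sqrt n$-nondegenerate tree of size $9(2^{n/3}-1)$.*

*Proof.* Let $\mathbf v=(1,1,1)$, and subdivide $\mathbb R^3_+$ as follows.

| Cone $\Gamma$ | Via | Coefficients of $L_\Gamma$ |
|---|---|---|
| $[\mathbf u_1,\mathbf u_2,\mathbf u_3]$ | $\mathbf s$ | $(0,0,0)$ |
| $[\mathbf s,\mathbf u_2,\mathbf u_3]$ | $\mathbf t_2$ | $(3K-2,0,0)$ |
| $[\mathbf u_1,\mathbf s,\mathbf u_3]$ | $\mathbf r$ | $(0,3K/2-1,0)$ |
| $[\mathbf u_1,\mathbf r,\mathbf u_3]$ | $\mathbf t_1$ | $(0,3K-1,0)$ |
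| $[\mathbf r,\mathbf s,\mathbf u_3]$ | $\mathbf t_3$ | $(K,K-1,0)$ |
| $[\mathbf r,\mathbf t_3,\mathbf u_3]$ | $\mathbf t_1$ | $(K-1,K+1,0)$ |
| $[\mathbf t_3,\mathbf s,\mathbf u_3]$ | $\mathbf t_2$ | $(K+2,K-2,0)$ |
| $[\mathbf t_1,\mathbf t_3,\mathbf u_3]$ | $\mathbf v$ | $(K+1,K-1,0)$ |
| $[\mathbf t_3,\mathbf t_2,\mathbf u_3]$ | $\mathbf v$ | $(K-2,K+2,0)$ |

Every leaf lies in some $T_l$ and has $L_\Gamma=h_l$. Exactly two leaves lie in $T_0$. Apply these steps to the first block, and continue recursively with the next block in those two leaves. This takes $9(2^k-1)$ steps.

At every final leaf, $L_\Lambda$ is one of the forms defining $\Psi_k$, so the tree is complete. All cones are products of the three-dimensional cones above and their children. Hence all entries of $\mathbf{eQ}^{-1}$ lie in $[1/2,1]$. □

## 5 Generalized ω-subdivision in three variables

If the subdivision points are restricted to the class introduced in [2], no function of the dimension and $M$ bounds the cost. Let $J(K)$ be the instance (3) with $n=3$ and

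$$\Phi=\Psi=\min\{K\xi_1,\ \xi_2/2\}+2\min\{\xi_1,\xi_3\}.$$

**Theorem 10.** *On $J(K)$ with $\varepsilon=0$, ω-subdivision stops after four iterations. Every complete $M$-nondegenerate tree generated by generalized ω-subdivision has size at least $K/(16(M+1))$.*

*Proof.* Let $\mathbf y_1=(1,0,1)$, $\mathbf y_2=(1,2K,0)$ and $\mathbf y_3=(1,2K,1)$, and put $\Gamma(\alpha)=[\mathbf u_1,\mathbf u_2,(\alpha,0,1)]$.

Suppose $0\le\alpha\le1/2$. Then $L_{\Gamma(\alpha)}=2\alpha\xi_3$. The planes $\xi_1=\xi_3$ and $\xi_2=2K\xi_1$ cut $\Gamma(\alpha)$ into pieces on which $\Psi$ is linear. Apart from the generators, their edges are along $\mathbf y_1,\mathbf y_2,\mathbf y_3$ and $(\alpha,2K\alpha,1)$. At $\mathbf y_1$, the ratio $R_{\Gamma(\alpha),-\eta}$ is at least $1/(1+\delta)>0.9$. The other three points lie on $\xi_2=2K\xi_1$, where the ratio is at most

$$\frac{K+2}{2K-\eta(K+2)}<0.6 .$$

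Thus $\Gamma(\alpha)$ cannot be deleted, and $\omega(\Gamma(\alpha))$ lies along $\mathbf y_1$.

In particular, ω-subdivision begins via $\mathbf y_1$. In the child $[\mathbf y_1,\mathbf u_2,\mathbf u_3]$, the only candidate is $\mathbf y_3$. In the child $[\mathbf u_1,\mathbf u_2,\mathbf y_1]$, both $\mathbf y_2$ and $\mathbf y_3$ have numerator $K$, and $\mathbf y_2$ is chosen because its denominator is smaller by $\delta/2$. Finally, $[\mathbf y_2,\mathbf u_2,\mathbf y_1]$ is subdivided via $\mathbf y_3$. After these four steps, $\Psi$ is linear on every leaf, and the algorithm stops.

Now take a tree as in the second assertion. For $\alpha\le1/2$, the cone $\Gamma(\alpha)$ must be subdivided within the face spanned by $\mathbf u_1$ and $(\alpha,0,1)$. It thus has a child $\Gamma(\alpha')$ with $\alpha'>\alpha$. Being finite, the tree contains some $\Gamma(\alpha)$ with $\alpha>1/2$.

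From that cone, descend through cones

$$\Lambda=[\mathbf p,\mathbf u_2,\mathbf q],\qquad \mathbf p=(1,p_2,0),\quad \mathbf q=(1,q_2,q_3),\quad 0<q_3<2 .$$

At each step, replace $\mathbf q$ if it has a positive coefficient in the subdivision point, and replace $\mathbf p$ otherwise. After scaling, this preserves the displayed form. Since $L_\Lambda(\mathbf u_2)=0$, Lemma 1 gives

$$|\Phi(\mathbf q)-\Phi(\mathbf p)|=q_3\,|L_\Lambda(\mathbf u_3)|\le8(M+1).$$

A step that changes $\mathbf p$ keeps $\mathbf q$, so each step increases $\Phi(\mathbf p)$ by at most $16(M+1)$. Initially $\Phi(\mathbf p)=0$. As long as $p_2<2K$, the cone contains $\mathbf y_2$ and $L_\Lambda(\mathbf y_2)=p_2/2<\Psi(\mathbf y_2)$, so it cannot be deleted. At the leaf we must therefore have $p_2\ge 2K$ and $\Phi(\mathbf p)=K$. □

## 6 Concluding remark

We have seen that the uniform bound on $\|\boldsymbol\mu\mathbf A\|$ in [2] cannot in general be transferred to $\|\mathbf{eQ}^{-1}\|$ at polynomial cost. On our instances the former never exceeds $2\sqrt n$. Imposing the same bound on the latter can raise the number of iterations from $2n$ to $\Theta(2^{n/3})$, even with the best subdivision points.

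The lower bound relies on the cones being produced by radial subdivision. It fails if they may overlap and leave the orthant. Indeed, let $n\ge2$, let $\boldsymbol\mu$ solve (2) for a cone $\Lambda$, and consider the points $\mathbf q_j/(\boldsymbol\mu\mathbf{Aq}_j)$. They lie in $C_\gamma$ and in the hyperplane $\boldsymbol\mu\mathbf{Ax}=1$. Move each of them directly away from their centroid as far as $C_\gamma$ permits. The new simplex contains the old one, and so spans a cone $\Lambda'\supset\Lambda$ with $\mathbf e\mathbf Q'^{-1}=\boldsymbol\mu\mathbf A$ and $\zeta(\Lambda')\le\boldsymbol\mu\mathbf b=\zeta(\Lambda)$. On our instances, the leaves of any complete tree can thus be enlarged to a cover by equally many deletable cones with $\nu\le2\sqrt n$.

We have not estimated the tolerance $\varepsilon_0$ in Corollary 8. It also remains open whether other instances force a superexponential cost on all strategies.
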